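# Sample Complexity of Probabilistic Circuits at Every Depth of Non-determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic probabilistic circuits (PCs) with known structure and $S$ parameters can be learned from $O(S/\epsilon^2)$ samples. Without determinism, Leland and Choi (2026) left a gap between a lower bound linear in $S$ and an upper bound of order $S\log S/\epsilon^4$. We show that the answer is governed by the *latent depth* $\Delta$, the largest number of non-deterministic sum nodes on a path. In Hellinger and total variation distance, the worst-case sample complexity over known structures is

$$\Theta\left(\frac{S\min\{1+\Delta\log\log S,\ \log S\}+\log(1/\delta)}{\epsilon^2}\right)$$

for every $\Delta$ and every $\epsilon$ from a small constant down to quasi-polynomially small in $S$. In particular, one non-deterministic layer already rules out the linear rate. We also prove the tight total variation lower bound for every deterministic structure. Lastly, we show that a single non-deterministic node can make learning in reverse Kullback-Leibler divergence require $2^{\Omega(S)}$ samples.

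## 1 Introduction

Probabilistic circuits describe distributions by nested mixtures and products, and constraints on their structure decide which queries are tractable (Choi, Vergari, and Van den Broeck 2020). One such constraint, determinism, also matters for learning. A sample from a deterministic PC reveals the choices made while generating it, whereas a non-deterministic sum node hides its choice. How many extra samples does this cost?

Leland and Choi (2026) proved that deterministic PCs of known structure have sample complexity $\Theta((S+\log(1/\delta))/\epsilon^2)$ in Hellinger distance, with a corresponding result in reverse KL divergence. Their total variation lower bound has leading term $S/\epsilon$. For non-deterministic PCs they proved the upper bound $O((S\log S+S\log(1/\delta))/\epsilon^4)$ in Hellinger and total variation distance, and left reverse KL divergence open. Earlier, Aden-Ali and Ashtiani (2020) asked how sample complexity depends on size and depth, and proved $\widetilde O(S/\epsilon^2)$ for tree-shaped circuits. Standard tools extend that rate to all PCs: a parameter grid gives $O(S\log(S/\epsilon)/\epsilon^2)$, and VC bounds for polynomials give $O(S\log S/\epsilon^2)$ in total variation (Goldberg and Jerrum 1995; Devroye and Lugosi 2001). These arguments do not distinguish one hidden layer from many.

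We show that each non-deterministic layer costs $\Theta(S\log\log S/\epsilon^2)$ samples, until the total reaches order $S\log S/\epsilon^2$. The lower bound holds for all small $\epsilon$ (Theorem 1, Section 3). The upper bound allows arbitrary fan-in, sharing of subcircuits, and any number of deterministic layers (Theorem 4, Section 4). The two match unless $\epsilon$ is smaller than quasi-polynomial in $1/S$. Thus, for every fixed $\Delta\ge1$, the rate is $S\log\log S/\epsilon^2$. We also close the total variation gap for each deterministic structure (Theorem 2), and answer the reverse KL question negatively (Theorem 3).

## 2 Preliminaries

### 2.1 Sample Complexity

For distributions on a finite set, let

$$D_{\mathsf{TV}}(P\Vert Q)=\tfrac12\|P-Q\|_1,\qquad D_{\mathsf H}(P\Vert Q)^2=1-\sum_x\sqrt{P(x)Q(x)},$$

and let $D_{\mathsf{KL}}(P\Vert Q)=\sum_xP(x)\log(P(x)/Q(x))$. A learner for a class $\mathcal C$ receives $M$ independent samples from an unknown $P\in\mathcal C$. It must return $\hat P$ with $D(\hat P\Vert P)\le\epsilon$ with probability at least $1-\delta$. Since $D_{\mathsf{TV}}\le\sqrt2D_{\mathsf H}$, we prove lower bounds for total variation and upper bounds for Hellinger distance. Our lower bounds place no restriction on $\hat P$. Implied constants are absolute unless stated otherwise.

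**Lemma 1 (Standard Tools).**

1. *(Fano; see Tsybakov 2009.)* If $P_1,\dots,P_n$ are pairwise more than $2\epsilon$ apart in total variation, and $D_{\mathsf{KL}}(P_i\Vert Q)\le\beta$ for a common $Q$, then learning them requires $M\beta\ge(1-\delta)\log n-\log2$.
2. *(Two points; see Tsybakov 2009.)* If $D_{\mathsf{TV}}(P\Vert Q)>2\epsilon$ and $D_{\mathsf{KL}}(P\Vert Q)\le\beta$, then learning $\{P,Q\}$ requires $M\beta\ge\log(1/(4\delta))$.
3. *(Selection; Birgé 1983; Suresh 2021.)* There is a constant $\gamma\in(0,1/2)$ with the following property. If a finite set $\mathcal N$ has a member within Hellinger distance $\gamma t$ of $P$, then $O(\log(|\mathcal N|/\delta)/t^2)$ samples suffice to select a member within $t/2$, with probability $1-\delta$.
4. *(Warren 1968.)* Any $m\ge S$ real polynomials of degree at most $D$ in $S$ variables realize at most $(4eDm/S)^S$ sign patterns in $\{-,+\}^m$.

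We also use $D_{\mathsf{KL}}(P\Vert Q)\le\sum(P-Q)^2/Q$ and, for a random variable $g$, the following form of Hölder's inequality:

$$\mathbb E|g|\ge(\mathbb Eg^2)^{3/2}/(\mathbb Eg^4)^{1/2}.\tag{1}$$

### 2.2 Probabilistic Circuits

**Definition 1 (Probabilistic circuits).** A structure $\mathcal G$ is a rooted DAG of sum nodes, product nodes and Boolean literals. The children of a sum node have equal scopes, and those of a product node have disjoint scopes. Parameters $\theta$ assign to each sum node $s$ a probability vector $\theta_s$ on its outgoing edges. Each node $a$ then computes a distribution $P_a^\theta$ by taking mixtures and products. We write $P^\theta$ for the root distribution and $\mathcal C_{\mathcal G}$ for the set of all $P^\theta$. The *size* is the number of sum edges.

**Definition 2 (Latent depth).** Let $\mathsf{supp}(a)$ be the support of $a$ when all parameters are positive. A sum node is *deterministic* if its children have disjoint supports, and *latent* otherwise. The *latent depth* of $\mathcal G$ is the largest number of latent nodes on a directed path.

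A *run* from a node follows all edges out of each product node it visits, and one random edge, drawn from $\theta_s$, out of each sum node $s$ it visits. The literals reached form a sample from that node. By decomposability, no node is visited twice. Hence, in a structure of size at most $S$, each $P_a^\theta(x)$ is a polynomial in $\theta$ of degree at most $S$ with nonnegative coefficients.

## 3 Lower Bounds for Known Structures

This section asks: *can hidden choices force a superlinear number of samples, even when the learner is given the graph?*

### 3.1 Non-deterministic PCs

Write $\Gamma(S,\Delta)=\min\{1+\Delta\log\log S,\log S\}$.

**Theorem 1 (Lower Bound).** *There are constants $S_0,\epsilon_0>0$ such that the following holds for all integers $S\ge S_0$ and $\Delta\ge0$. Some structure $\mathcal G$ has size at most $S$, latent depth at most $\Delta$ and $O(S)$ edges in total, and learning $\mathcal C_{\mathcal G}$ in total variation or Hellinger distance requires*

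$$M=\Omega\left(\frac{S\,\Gamma(S,\Delta)+\log(1/\delta)}{\epsilon^2}\right)$$

*samples for all $\epsilon\le\epsilon_0$ and $\delta\le0.15$.*

We first describe the idea. Angles are stored in the parameters, and a recursion magnifies small differences between angles while keeping the distribution close to uniform. After $k$ steps, a learner must recover $\Omega(k)$ bits per angle. One latent layer can carry out $\Theta(\log\log S)$ steps.

The recursion is a variant of the one for directed polymers on hierarchical lattices (Derrida and Griffiths 1989; Monthus and Garel 2008), placed at the unstable fixed point of its variance. Set

$$v=\frac1{80},\qquad w=(4+2v)^{-1/2}<\frac12,\qquad\lambda=\frac{4+3v}{4+2v}>1.$$

Fix $k\ge0$ and a power of two $B$. Put $n=4^kB$ and $q=\lceil8\lambda^{k/2}\rceil$. Take a complete 4-ary tree of height $k$, and call its leaves *blocks*. Each block $u$ has its own Boolean variables, encoding an index $j\in[B]$ and signs $y_1,y_2\in\{-1,1\}$. For an angle vector $\alpha\in\{0,1/q,\dots,(q-1)/q\}^n$, let

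$$f_u=\sqrt v\,(y_1\cos\alpha_{u,j}+y_2\sin\alpha_{u,j}).$$

At an internal vertex $u$ whose children carry $f_1,\dots,f_4$, define

$$1+f_u=(1-2w)+w(1+f_1)(1+f_2)+w(1+f_3)(1+f_4).\tag{2}$$

Let $f_\alpha$ be the function at the root. Expectations in this construction are under the uniform distribution $U$.

**Proposition 1 (Hard Family).** *For every $\alpha$, we have $f_\alpha\ge-1$, $\mathbb Ef_\alpha=0$, $\mathbb Ef_\alpha^2=v$ and $\mathbb Ef_\alpha^4\le5v^2$. If $\alpha,\alpha'$ differ in at least $n/2$ coordinates, then $\mathbb E(f_\alpha-f_{\alpha'})^2\ge v/243$.*

*Proof sketch.* The choice of $w$ preserves the variance, while each step multiplies a small loss of correlation by at least $\lambda$. The full proof is in Appendix A.1.

*Proof of Theorem 1.* Let $h$ be the largest integer with $9^{2^h}\le\sqrt S/18$. For large $S_0$, we have $1\le h=\Theta(\log\log S)$. Set

$$k=\min\{\Delta h,\lfloor\tfrac14\log_2S\rfloor\},$$

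and let $B$ be the largest power of two with $9\cdot4^kB\le S$. Then $n\ge S/18$, $B\ge\sqrt S/18$ and $1+k=\Omega(\Gamma(S,\Delta))$.

We build one structure that represents $P_\alpha=(1+tf_\alpha)U$ for all $\alpha$ and all $t\in[0,1]$. Each block is a deterministic sum over its $4B$ assignments, for $4n$ parameters in total. One further deterministic sum node per variable supplies a uniform bit, for $2\log_2(4B)\,4^k\le4n$ parameters. Products of these bits give the uniform distribution on the scope of each tree vertex.

Expanding (2) through $i$ levels writes $1+f_u$ as a convex combination of monomials $\prod_{u'\in I}(1+f_{u'})$, where $I$ is a set of descendants $i$ levels below $u$. The number $a_i$ of monomials satisfies $a_0=1$ and $a_{i+1}\le1+2a_i^2\le3a_i^2$. Hence $3a_i\le3^{2^i}$. Each monomial is computed by a decomposable product node, with uniform factors at the descendants outside $I$.

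We therefore need sum nodes only for the internal vertices whose height is $k$ or a multiple of $h$. There are fewer than $4^k$ of them, each with at most $B$ children. The size is at most $9n\le S$, and the latent depth is at most $\lceil k/h\rceil\le\Delta$. Each such vertex uses at most $4^h3^{2^h}\le B$ product edges, and the assignments of a block can share prefixes, so there are $O(S)$ edges in total. For $k\ge1$ the root has the empty monomial as a child, so its weights can absorb $t$. For $k=0$ the root represents every distribution on its variables.

A Hamming ball of radius $n/2$ contains at most $2^nq^{n/2}$ angle vectors. Greedy selection thus gives at least $(q/4)^{n/2}=\exp(\Omega(S(1+k)))$ vectors that pairwise differ in at least $n/2$ coordinates. For any two of them, Proposition 1 and (1) give

$$D_{\mathsf{TV}}(P_\alpha\Vert P_{\alpha'})=\tfrac t2\,\mathbb E|f_\alpha-f_{\alpha'}|\ge ct$$

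for an absolute $c>0$. Take $t=3\epsilon/c$, with $\epsilon_0$ small enough that $t\le1/2$. Then

$$D_{\mathsf{KL}}(P_\alpha\Vert U)\le t^2v,\qquad D_{\mathsf{KL}}(P_\alpha\Vert P_{\alpha'})\le2t^2\,\mathbb E(f_\alpha-f_{\alpha'})^2\le8t^2v.$$

Parts 1 and 2 of Lemma 1 give the two terms of the bound. ∎

### 3.2 Deterministic PCs

The lower bound of Leland and Choi restricts $\epsilon$ according to the least likely node, and loses a factor of $\epsilon$ in total variation. The sharp total variation rate was known for particular graphs (for example, Canonne et al. 2020). We prove it for every deterministic structure.

**Theorem 2 (Every Deterministic Structure).** *There is a constant $\epsilon_1>0$ such that the following holds. Let $\mathcal G$ be any deterministic structure of size $S\ge2$ whose sum nodes each have at least two children. For $\epsilon\le\epsilon_1$ and $\delta\le0.15$, learning $\mathcal C_{\mathcal G}$ in total variation requires $\Omega((S+\log(1/\delta))/\epsilon^2)$ samples.*

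*Proof sketch.* We perturb the parameters around a point at which no run collects many rare edges. The likelihood ratio is then nearly linear in the perturbation. The full proof is in Appendix A.2.

This matches the upper bound of Leland and Choi (2026, Theorem 2). Sum nodes with one child have no free parameter and can be contracted.

### 3.3 Reverse KL Divergence

**Theorem 3 (Exponential Lower Bound).** *For each $n\ge3$, some structure of size at most $7n$, with one latent node, requires more than $2^{n-1}$ samples to achieve $D_{\mathsf{KL}}(\hat P\Vert P)\le1/8$ with probability greater than $1/2$.*

*Proof.* Give each variable $X_i$ three Bernoulli sum nodes $A_i,B_i,C_i$. Let the root be a sum of the $n$ products $A_1\cdots A_{i-1}B_iC_{i+1}\cdots C_n$, dropping unused nodes. For $a\in\{0,1\}^n$, concentrate $A_i$ on $a_i$, concentrate $B_i$ on $1-a_i$, and make $C_i$ uniform. With root weights $2^{n-i}/(2^n-1)$, the circuit is uniform on $\{0,1\}^n\setminus\{a\}$.

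A successful $\hat P$ must vanish at $a$. Its entropy is then at least $\log(2^n-1)-1/8$, so it has at most $2^n-e^{-1/8}(2^n-1)\le2^{n-2}$ zeros. Now draw $a$ uniformly. Given at most $2^{n-1}$ samples and the learner's randomness, $a$ is uniform on at least $2^{n-1}$ unseen points. The success probability is therefore at most $1/2$. ∎

## 4 Matching Sample Complexity Bounds

We now show that the dependence on depth in Theorem 1 is the right one.

**Theorem 4 (Upper Bound).** *Let $S\ge16$, and let $\mathcal G$ have size at most $S$ and latent depth at most $\Delta$. For $\epsilon,\delta\in(0,1/2]$, the class $\mathcal C_{\mathcal G}$ can be learned in Hellinger and total variation distance, with output in $\mathcal C_{\mathcal G}$, from*

$$M=O\left(\frac{S\min\{1+\Delta\log\log(S/\epsilon),\ \log S\}+\log(1/\delta)}{\epsilon^2}\right)$$

*samples.*

Throughout, put $\ell=\log(S/\epsilon)$. The proof has three steps. First, we guess a small amount of hidden information about the sample and obtain a rough reference distribution for every sum node. Second, we expand the circuit around these references and truncate, so that each latent layer multiplies the degree in $\theta$ by only $O(\ell^4)$. Third, we learn a model of degree $D$ from $O(S\log D/\epsilon^2)$ samples.

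We begin by cutting runs at their latent nodes.

**Definition 3 (Regions).** An *entry* is the root or a child of a latent node. Start a run at an entry $a$, and halt each branch when it meets a latent node (immediately, if $a$ is latent). The set $\rho$ of sum nodes met, including the latent ones, is a *region at $a$*. A *record* $y=(y_s)_{s\in\rho}$ lists the edge taken at each deterministic $s\in\rho$ and an assignment in $\mathsf{supp}(s)$ for each latent $s\in\rho$. The *local distribution* $\mu_s^\theta$ is $\theta_s$ for deterministic $s$, and $P_s^\theta$ for latent $s$.

There are at most $S+1$ entries. The regions of a full run are the one at the root and the one at the chosen child of each visited latent node. A record $y$ at $a$ determines its region $\rho(y)$ and an assignment $x(y)$. By determinism, each assignment in $\mathsf{supp}(a)$ comes from exactly one record, so

$$P_a^\theta(x(y))=\prod_{s\in\rho(y)}\mu_s^\theta(y_s).\tag{3}$$

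If $g_s\ge0$ and $\|g_s\|_1\le1$ for all $s$, then

$$\sum_{y\text{ at }a}\ \prod_{s\in\rho(y)}g_s(y_s)\le1.\tag{4}$$

This follows by induction: the sum factorizes at a product node, and is a combination with weights $g_s$ at a deterministic node.

For numbers $\kappa_s$ indexed by sum nodes, write $\kappa(\rho)=\sum_{s\in\rho}\kappa_s$. Let $W=\{2^{-i}:0\le i\le\lceil\log_2S\rceil\}$. A *weighting* assigns an element of $W$ to each sum node, so there are $\exp(O(S\log\log S))$ weightings. Rounding $t\in[0,1]$ up to $W$ gives at most $2t+1/S$.

**Definition 4 (Good references).** Let $R=(R_s)$ be distributions on the same sets as the $\mu_s^\theta$, and let $\kappa$ be a weighting. The pair $(R,\kappa)$ is *$K$-good* for $\theta$ if

1. $D_{\mathsf H}(\mu_s^\theta\Vert R_s)^2\le\kappa_s$ for all $s$, and
2. a full run under $\theta$ has a region with $\kappa(\rho)>K$ with probability at most $\epsilon^2$.

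**Lemma 2 (Reference List).** *Suppose $\ell^3\le S$ and $\log(1/\delta)\le S\log S$. There is a number $K=K(S,\epsilon,\delta)$, with $8\ell^3+1\le K=O(\ell^4)$, for which the following holds. From $O((S\log\ell+\log(1/\delta))/\epsilon^2)$ samples of $P^\theta$, one can compute a list of $\exp(O(S\log\ell))$ pairs that contains a $K$-good pair with probability at least $1-2\delta$.*

*Proof sketch.* Leland and Choi enumerate all latent completions of the sample. In the spirit of sample compression (Ashtiani et al. 2020; Aden-Ali and Ashtiani 2020), we enumerate only $O(S/\ell)$ statements of the form "sample $i$ visited entry $a$". As in boosting (Freund 1995), these are chosen in rounds that focus on the regions still poorly estimated. The full proof is in Appendix A.3.

**Lemma 3 (Degree Reduction).** *Suppose $1\le\Delta\le\ell$, and let $K$ be as in Lemma 2. To each pair $(R,\kappa)$ and weighting $\omega$, one can associate a polynomial map $F$ in the parameters, of degree $\ell^{O(\Delta)}$, with the following property. If $(R,\kappa)$ is $K$-good for $\theta$, then $\|F(\theta)-P^\theta\|_1\le3\epsilon^2$ for some $\omega$.*

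*Proof sketch.* We discard regions of large weight and interpolate between references and local distributions with a complex variable $z$. The result has norm $e^{O(K)}$ on $|z|=2$, so its Taylor series can be truncated early. The full proof is in Appendix A.4.

**Lemma 4 (Learning Near Polynomial Maps).** *Let $\mathcal X$ be finite, and let $\mathcal L$ be a finite set of polynomial maps $\mathbb R^S\to\mathbb R^{\mathcal X}$ of degree at most $D$, where $D\ge2$. Let $\mathcal Q$ be a set of distributions, each within $\ell_1$ distance $3\epsilon^2$ of a value of some map in $\mathcal L$. Then*

$$O\big((\log|\mathcal L|+S\log D+\log(1/\delta))/\epsilon^2\big)$$

*samples from $P\in\mathcal Q$ suffice to find $\hat P\in\mathcal Q$ with $D_{\mathsf H}(\hat P\Vert P)=O(\epsilon)$, with probability $1-\delta$.*

*Proof sketch.* We use the local entropy method of Le Cam (1973) and Birgé (1983). Packings are bounded by the random separation argument of Dudley (1978), with random projections related to those of Indyk (2006). The full proof is in Appendix A.5.

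Related entropy bounds are known for convex hulls (Compton et al. 2026), and for polynomial images in Euclidean norm with a dependence on the ambient dimension (Zhang and Kileel 2023).

*Proof of Theorem 4.* It suffices to obtain error $O(\epsilon)$ with failure probability $3\delta$, and then rescale both by constants. The case $\Delta=0$ is Theorem 2 of Leland and Choi (2026), so assume $\Delta\ge1$.

The map $\theta\mapsto P^\theta$ has degree at most $S$. By Lemma 4, $O((S\log S+\log(1/\delta))/\epsilon^2)$ samples always suffice. This proves the theorem if $\Delta>\ell$, or $\ell^3>S$, or $\log(1/\delta)>S\log S$.

Otherwise, compute the list in Lemma 2. Apply Lemma 3 to each listed pair and each weighting $\omega$. This gives a set $\mathcal L$ of maps with

$$\log|\mathcal L|=O(S\log\ell),\qquad\log D=O(\Delta\log\ell).$$

Let $\mathcal Q$ consist of the members of $\mathcal C_{\mathcal G}$ within $\ell_1$ distance $3\epsilon^2$ of a value of one of these maps. With probability at least $1-2\delta$, it contains $P^\theta$. Lemma 4, applied with fresh samples, brings the total to $O((S\Delta\log\ell+\log(1/\delta))/\epsilon^2)$. We use whichever of the two learners needs fewer samples. ∎

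Theorems 1 and 4 give the rate stated in the abstract.

**Corollary 1 (Tight Rate).** *Fix $b\ge1$. Let $S\ge S_0$, $\Delta\ge0$, $\delta\le0.15$ and $\exp(-(\log S)^b)\le\epsilon\le\epsilon_0$. Over known structures of size at most $S$ and latent depth at most $\Delta$, the worst-case sample complexity in Hellinger and total variation distance is*

$$\Theta_b\left(\frac{S\,\Gamma(S,\Delta)+\log(1/\delta)}{\epsilon^2}\right).$$

*If $\Delta=0$ or $\Delta\ge\log S/\log\log S$, no lower bound on $\epsilon$ is needed.*

## 5 Conclusion

We have determined the worst-case statistical cost of non-determinism in PCs of known structure. At constant confidence, the rate is $S/\epsilon^2$ for deterministic structures, and each latent layer adds order $S\log\log S/\epsilon^2$ until the rate saturates. Reverse KL divergence behaves differently, since one latent node can make the rate exponential.

Several questions remain. For $1\le\Delta=o(\log S/\log\log S)$ and $\epsilon$ smaller than quasi-polynomial, our two bounds do not match. Our learner is not computationally efficient. Finally, Theorem 1 concerns the hardest structure of each depth, and it would be useful to know which non-deterministic structures keep the linear rate.

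## A Proofs

### A.1 Proof of Proposition 1

**Moments.** At a block, $|f_u|\le\sqrt{2v}<1$, $\mathbb Ef_u=0$, $\mathbb Ef_u^2=v$ and $\mathbb Ef_u^4\le2v^2$. Recursion (2) preserves $1+f_u\ge0$.

At an internal vertex, write $f_u=w(g+g')$, where $g=f_1+f_2+f_1f_2$ and $g'=f_3+f_4+f_3f_4$. The four children are independent. So $g,g'$ are independent and centered, each with variance $2v+v^2=v/(2w^2)$. Thus $\mathbb Ef_u=0$ and $\mathbb Ef_u^2=v$.

By induction, $\mathbb E(f_1+f_2)^4\le16v^2$ and $\mathbb E(f_1f_2)^4\le25v^4=(\sqrt v/4)^4$. Minkowski's inequality gives $\mathbb Eg^4\le(9/4)^4v^2$, and the same holds for $g'$. Hence

$$\mathbb Ef_u^4\le\tfrac2{16}(9/4)^4v^2+6(v/2)^2<5v^2.$$

**Separation.** Let $f_u,f_u'$ correspond to $\alpha,\alpha'$, and put $d_u=1-\mathbb E[f_uf_u']/v$. At a block,

$$d_u=\frac1B\sum_j\big(1-\cos(\alpha_{u,j}-\alpha'_{u,j})\big)\in[0,1].$$

At an internal vertex, independence gives

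$$(4+2v)(1-d_u)=\sum_{i=1}^4(1-d_i)+v(1-d_1)(1-d_2)+v(1-d_3)(1-d_4).$$

So $d_u\in[0,1]$ everywhere. Let $\bar d$ and $m$ be the mean and maximum of $d_1,\dots,d_4$. Since $d_1d_2+d_3d_4\le2m\bar d$,

$$d_u=\frac{4(1+v)\bar d-v(d_1d_2+d_3d_4)}{4+2v}\ge\frac{4+4v-2vm}{4+2v}\,\bar d\ge\bar d.$$

If $d_u\le1/8$, then $m\le4\bar d\le1/2$, and the same display gives $d_u\ge\lambda\bar d$. In all cases, $d_u\ge\min\{1/8,\lambda\bar d\}$.

Let $p_u$ be the fraction of angles below $u$ at which $\alpha,\alpha'$ differ. Using $1-\cos t\ge t^2/3$ for $|t|\le1$ at the blocks, induction on the height $i$ gives

$$d_u\ge p_u\min\{1/8,\ \lambda^i/(3q^2)\}.$$

At the root, $p_u\ge1/2$ and $q\le9\lambda^{k/2}$, so $d_u\ge1/486$. Therefore $\mathbb E(f_\alpha-f_{\alpha'})^2=2vd_u\ge v/243$. ∎

### A.2 Proof of Theorem 2

By determinism, we may identify a sample with the set $T$ of sum edges in its run. Choose a distribution on runs whose edge marginals $p_e$ maximize $\sum_e\log p_e$, in the manner of optimal design (Kiefer and Wolfowitz 1960). Every edge lies on some run, so all $p_e$ are positive. The derivative towards the point mass at any run $T$ is nonpositive, which gives

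$$\sum_{e\in T}1/p_e\le S.\tag{5}$$

Let $\theta^0$ be obtained by normalizing $(p_e)$ at each sum node, and let $P_0=P^{\theta^0}$. Induction from the root shows that $P_0$ also has edge marginals $p_e$. All expectations below are under $P_0$.

Call $b\in\mathbb R^S$ *admissible* if $|b_e|\le(Sp_e)^{-1/2}$ for all $e$, and $\sum_e\theta_e^0b_e=0$ over the edges of each sum node. By (5), $\sum_{e\in T}b_e^2\le1$ for every run. For $|t|\le1/2$, the parameters $\theta_e^0(1+tb_e)$ are therefore valid. Their likelihood ratio against $P_0$ is $L_t=\prod_{e\in T}(1+tb_e)$.

Put $Y=\sum_{e\in T}b_e$. The contributions of the sum nodes to $Y$, in top-down order, are martingale differences. Hence $\mathbb EY^2=\sum_ep_eb_e^2$. Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$,

$$e^{tY-t^2}\le L_t\le e^{tY}.$$

As $\mathbb EL_{\pm1/2}=1$, we obtain $\mathbb Ee^{\pm Y/2}\le e^{1/4}$. We also obtain $|L_t-1-tY|\le t^2(1+Y^2)e^{|tY|}$. Thus, for $|t|\le1/8$,

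$$\mathbb EY^4=O(1),\qquad\mathbb E(L_t-1-tY)^2=O(t^4).\tag{6}$$

Choose $m\ge S/3$ disjoint pairs of edges, each pair leaving a common sum node. For $\sigma\in\{-1,1\}^m$ and the $j$th pair $(e,e')$, ordered so that $p_e\le p_{e'}$, set

$$b_e^\sigma=\sigma_j(Sp_e)^{-1/2},\qquad b_{e'}^\sigma=-b_e^\sigma\,p_e/p_{e'}.$$

Set the other coordinates to zero. Then $b^\sigma$ is admissible. Let $P_\sigma$ be the corresponding distribution for a small $t>0$. By (6), $D_{\mathsf{KL}}(P_\sigma\Vert P_0)=O(t^2)$.

Greedy selection and Hoeffding's inequality give at least $e^{m/8}$ sign vectors at pairwise Hamming distance at least $m/4$. For two of them, $b=(b^\sigma-b^{\sigma'})/2$ is admissible and has $\sum_ep_eb_e^2\ge1/12$. By (1) and (6),

$$D_{\mathsf{TV}}(P_\sigma\Vert P_{\sigma'})\ge ct-O(t^2)$$

for an absolute $c>0$. Taking $b=b^\sigma$ gives the same bound between $P_\sigma$ and $P_0$. Choose $t=4\epsilon/c$, with $\epsilon_1$ small enough that these distances exceed $2\epsilon$. Part 2 of Lemma 1 gives $M=\Omega(\log(1/\delta)/\epsilon^2)$, which also covers bounded $S$. For larger $S$, part 1 gives $M=\Omega(S/\epsilon^2)$. ∎

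### A.3 Proof of Lemma 2

Draw $M=\lceil8(S\log|W|+\log(1/\delta))/\epsilon^2\rceil$ samples $x_1,\dots,x_M$, generated by independent runs. Our assumptions give $\log M=O(\ell)$. Let $\Theta$ be the set of parameter vectors whose entries are multiples of $1/(2S^3)$, so $\log|\Theta|=O(S\log S)$. Set

$$N=\lfloor S/\ell^3\rfloor,\qquad L=\lceil\log_2(S+2)\rceil,\qquad J=\lceil2L\log(ML)\rceil=O(\ell^2),$$

$$A=\log\frac{2|\Theta|(M(S+1))^N}{\delta}=O(S\ell),\qquad K_0=\frac{4(2A+S)}N,\qquad K=2K_0+1.$$

Then $8\ell^3+1\le K=O(\ell^4)$.

**The list.** A *pointer set* $I$ consists of $N$ pairs $(i,a)$, where the indices $i\in[M]$ are distinct and each $a$ is an entry. Let $\vartheta(I)\in\Theta$ maximize $\prod_{(i,a)\in I}P_a^\vartheta(x_i)$, with a fixed rule for ties. Fix any $\vartheta_0\in\Theta$.

For each sequence $I_1,\dots,I_J$, put $\vartheta_j=\vartheta(I_j)$. List every $R$ of the form $R_s=\mu_s^{\vartheta_{j(s)}}$ with $j(s)\in\{0,\dots,J\}$, paired with every weighting. The logarithm of the length of this list is at most

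$$NJ\log(M(S+1))+S\log(J+1)+S\log|W|=O(S\log\ell).$$

The rest of the proof shows that a good pair is listed. It may use $\theta$ and the hidden runs.

**Accuracy on the regions pointed to.** Call $I$ *valid* if run $i$ visits $a$ for each $(i,a)\in I$. Write $\rho_{i,a}$ for the resulting region at $a$, and $h_s^\vartheta=D_{\mathsf H}(\mu_s^\theta\Vert\mu_s^\vartheta)^2$. We claim that, with probability at least $1-\delta$,

$$\sum_{(i,a)\in I}h^{\vartheta(I)}(\rho_{i,a})\le A\quad\text{for every valid }I.\tag{7}$$

We adapt the usual affinity bound for maximum likelihood (Barron and Cover 1991). If run $i$ visits $a$, let

$$Z_{i,a}^\vartheta=\sqrt{P_a^\vartheta(x_i)/P_a^\theta(x_i)}\;e^{h^\vartheta(\rho_{i,a})},$$

and otherwise let $Z_{i,a}^\vartheta=0$. Whether $a$ is visited depends only on choices at its proper ancestors, so conditioning on a visit leaves an ordinary run from $a$. By (3),

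$$\mathbb EZ_{i,a}^\vartheta\le\sum_{y\text{ at }a}\prod_{s\in\rho(y)}e^{h_s^\vartheta}\sqrt{\mu_s^\theta(y_s)\mu_s^\vartheta(y_s)}\le1.$$

The last step uses (4) and $e^h(1-h)\le1$. The runs in a pointer set are independent. So Markov's inequality and a union bound show that, with probability at least $1-\delta$, we have $\prod_IZ_{i,a}^\vartheta\le e^A/2$ for all $I$ and all $\vartheta\in\Theta$.

Some $\vartheta\in\Theta$ satisfies $\vartheta\ge(1-1/(2S^2))\theta$ coordinatewise. To find it, round the right side up to the grid, and add the remaining mass at each sum node to one edge. For valid $I$, the likelihood of $\vartheta(I)$ is therefore at least $(1-1/(2S^2))^{SN}\ge1/2$ times that of $\theta$. This proves (7), which we now assume.

**Choosing the pointers.** After $j$ rounds, let $h_s=\min_{j'\le j}h_s^{\vartheta_{j'}}$. Call a region *heavy* if $h(\rho)>K_0$, and call a run *bad* if it has a heavy region. Stop when at most $S$ runs are bad.

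Otherwise, choose $N$ bad runs uniformly without replacement, and one uniformly random heavy region from each. Let $N_s$ count the chosen regions that contain $s$, and write $\mathbb EN_s=Np_s$. The indicators contributed by different runs are nonpositively correlated, so $\operatorname{Var}N_s\le Np_s$. For $m>0$ we have $(m/2-z)_+\le(z-m)^2/(2m)$, and hence $\mathbb E(Np_s/2-N_s)_+\le1/2$. We may thus fix a choice with

$$\sum_s(Np_s/2-N_s)_+\le S/2.$$

This choice defines a valid pointer set $I_{j+1}$. For $\vartheta=\vartheta(I_{j+1})$, inequality (7) and $h_s^\vartheta\le1$ give

$$\sum_sp_sh_s^\vartheta\le\frac2N\left(\sum_sN_sh_s^\vartheta+\frac S2\right)\le\frac{K_0}4.$$

The left side is the mean of $h^\vartheta(\rho)$ over a uniform heavy region of a uniform bad run. By Markov's inequality, such a region stays heavy with probability at most $1/4$. Hence at least half of the bad runs lose at least half of their heavy regions. No new region becomes heavy.

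Let $\Phi$ be the sum, over runs, of the binary length of the number of heavy regions, with length zero for the number zero. Each length is at most $L$. A round decreases $\Phi$ by at least half the number of bad runs, and so by at least $\Phi/(2L)$. Initially $\Phi\le ML$, so we stop within $J$ rounds.

**Generalization.** Let $R_s$ attain the final minimum $h_s$, and let $\kappa_s$ be $h_s$ rounded up to $W$. This pair is listed and satisfies the first condition of Definition 4. Every region that is not heavy has $\kappa(\rho)\le2K_0+1=K$. So at most $S$ of the $M$ runs have a region with $\kappa(\rho)>K$.

Now fix any weighting that violates the second condition. By a Chernoff bound, the probability that at most $S$ runs have a region of weight above $K$ is at most $e^{-M\epsilon^2/8}\le\delta|W|^{-S}$. A union bound over weightings completes the proof. ∎

### A.4 Proof of Lemma 3

For $p,q\ge0$, considering the cases $p\le4q$ and $p>4q$ gives

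$$\min\{|p-q|,(p-q)^2/q\}\le9(\sqrt p-\sqrt q)^2,\tag{8}$$

where a quotient with denominator zero is read as $+\infty$. For complex $u$,

$$|q+u|\le q+\operatorname{Re}u+\min\{2|u|,|u|^2/(2q)\}.$$

Together, these show that for distributions $\mu,R$ and complex $z$ with $|z|=2$,

$$\|R+z(\mu-R)\|_1\le1+72D_{\mathsf H}(\mu\Vert R)^2.\tag{9}$$

**The map.** Put $\tau_j=\epsilon^2(3S)^{j-\Delta-1}$ and $r=\lceil\log_2(e^{74K+1}/\tau_0)\rceil=O(\ell^4)$. *Keep* a region, and its records, if $\kappa(\rho)\le K$ and $\omega(\rho)\le K$. *Discard* it otherwise.

We define vector-valued polynomials in $\theta$ from the bottom up. For deterministic $s$, let $F_s=\theta_s$. For an entry $a$, let

$$G_a(z)=\sum_{\text{kept }y\text{ at }a}\mathbf 1_{x(y)}\prod_{s\in\rho(y)}\big(R_s+z(F_s-R_s)\big)(y_s),$$

where $\mathbf 1_x$ is the point mass at $x$. Let $\widehat G_a$ be the sum of the coefficients of $z^0,\dots,z^r$ in $G_a(z)$. For latent $s$, let $F_s=\sum_a\theta_{s,a}\widehat G_a$, summed over the children of $s$. Finally, let $F=\widehat G_{\mathrm{root}}$.

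The *level* of a node is the largest number of latent nodes on a path starting there. By induction, $\deg F_s\le(r+1)^j$ and $\deg\widehat G_a\le r(r+1)^j$ at level $j$. Thus $\deg F\le(r+1)^{\Delta+1}=\ell^{O(\Delta)}$.

**The choice of $\omega$.** Fix $\theta$ for which $(R,\kappa)$ is $K$-good, and write $\mu_s=\mu_s^\theta$. For deterministic $s$, set $\pi_s=0$. For latent $s$, let $\pi_s$ be the probability that a run from $s$ has a discarded region below $s$, that is, at the chosen child of $s$ or of a later latent node. Let $\omega_s$ be $\pi_s$ rounded up to $W$. This is well defined from the bottom up.

Consider a full run that has a discarded region but no region with $\kappa(\rho)>K$. A lowest discarded region $\rho$ has $\omega(\rho)>K$, so $\pi(\rho)>(K-1)/2$. Also, nothing is discarded below its latent nodes. Given that its entry is visited and yields $\rho$, the runs from those nodes are independent. The conditional probability that nothing below them is discarded is thus

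$$\prod_{s\in\rho}(1-\pi_s)\le e^{-(K-1)/2}.$$

Summing over entries and using goodness, a full run has a discarded region with probability at most

$$\epsilon^2+(S+1)e^{-(K-1)/2}\le2\epsilon^2.\tag{10}$$

**The error.** For deterministic $s$, put $\tilde\mu_s=\mu_s$. For entries $a$ and latent $s$, define

$$\tilde P_a=\sum_{\text{kept }y\text{ at }a}\mathbf 1_{x(y)}\prod_{s'\in\rho(y)}\tilde\mu_{s'}(y_{s'}),\qquad\tilde\mu_s=\sum_a\theta_{s,a}\tilde P_a.$$

These are the output measures of runs in which nothing is discarded. So $\|\tilde\mu_s-\mu_s\|_1=\pi_s\le\omega_s$, and (10) gives $\|\tilde P_{\mathrm{root}}-P^\theta\|_1\le2\epsilon^2$.

We prove by induction on $j\le\Delta$ that, at level at most $j$,

$$\|F_s-\tilde\mu_s\|_1\le\tau_j,\qquad\|\widehat G_a-\tilde P_a\|_1\le\tau_{j+1}.\tag{11}$$

The first error is zero at deterministic nodes. At a latent node, the first bound follows from the second bound for its children. It remains to derive the second bound from the first at the same level. Note that $\tau_j\le1/(3S)$.

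For $|z|=2$, inequality (9) gives

$$\|R_s+z(F_s-R_s)\|_1\le1+72\kappa_s+2\omega_s+2\tau_j\le e^{72\kappa_s+2\omega_s+1/S}.$$

On a kept region these exponents sum to at most $74K+1$. Dividing each factor by its bound and applying (4), we get $\|G_a(z)\|_1\le e^{74K+1}$. By Cauchy's estimate, the coefficient of $z^i$ has norm at most $2^{-i}e^{74K+1}$. Therefore

$$\|\widehat G_a-G_a(1)\|_1\le2^{-r}e^{74K+1}\le\tau_0.$$

Next, fix the edges taken at the deterministic nodes of a region. Replacing each latent factor $\tilde\mu_s$ by $F_s$ changes the tensor product of these factors by at most $(1+\tau_j)^S-1\le2S\tau_j$ in norm. The edge choices have total probability at most one, so $\|G_a(1)-\tilde P_a\|_1\le2S\tau_j$. Since $\tau_0+2S\tau_j\le\tau_{j+1}$, this proves (11).

At the root, $\|F(\theta)-P^\theta\|_1\le\tau_{\Delta+1}+2\epsilon^2=3\epsilon^2$. ∎

### A.5 Proof of Lemma 4

Let $\gamma$ be the constant in Lemma 1. Fix a distribution $Q$, a radius $t\ge17\epsilon/\gamma^2$ and a map $F\in\mathcal L$. Suppose $P_1,\dots,P_n$ are within Hellinger distance $t$ of $Q$, are pairwise more than $\gamma t$ apart, and satisfy $\|P_i-F(\theta_i)\|_1\le3\epsilon^2$. We first show that $\log n=O(S\log D)$.

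**A proxy for the distance.** Define

$$\psi(f)=\sum_x\left(\sqrt{Q(x)^2+f(x)^2}-Q(x)\right).$$

This function is even, convex and 1-Lipschitz in $\ell_1$, with $\psi(0)=0$. Each summand is between $1/3$ and $1$ times $\min\{|f(x)|,f(x)^2/Q(x)\}$. By (8), $\psi(P_i-Q)\le18t^2$.

For $i\ne j$, let $\beta=\gamma^2/8$ and $E=\{x:\max(P_i(x),P_j(x))<\beta Q(x)\}$. Then $Q(E)/4\le\sum(\sqrt Q-\sqrt{P_i})^2\le2t^2$. On $E$, we have $(\sqrt{P_i}-\sqrt{P_j})^2\le\beta Q$. Outside $E$, this square is at most $\beta^{-1}\min\{|P_i-P_j|,(P_i-P_j)^2/Q\}$. Hence

$$2\gamma^2t^2\le8\beta t^2+3\beta^{-1}\psi(P_i-P_j),$$

so $\psi(P_i-P_j)\ge\gamma^4t^2/24$. With $f_i=F(\theta_i)-Q$, the Lipschitz property and the lower bound on $t$ give

$$\psi(f_i)\le19t^2,\qquad\psi(f_i-f_j)\ge\gamma^4t^2/48.\tag{12}$$

**Random separation.** Take independent real random variables $\xi_x$ with characteristic functions

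$$u\mapsto\exp\left(-\big(\sqrt{Q(x)^2+u^2}-Q(x)\big)/t^2\right).$$

These are symmetric normal inverse Gaussian laws, or Cauchy laws where $Q(x)=0$. One obtains $\xi_x$ by stopping a Brownian motion when an independent Brownian motion with drift $Q(x)$ first hits $t^{-2}$.

The linear functional $\Lambda f=\sum_x\xi_xf(x)$ has characteristic function $\varphi_f(u)=e^{-\psi(uf)/t^2}$. By convexity and (12), $1-\varphi_{f_i}(u)\le19|u|$ for $|u|\le1$. For $A\ge2$, the truncation inequality for characteristic functions gives

$$\Pr[|\Lambda f_i|>A]\le\frac A2\int_{-2/A}^{2/A}(1-\varphi_{f_i}(u))\,du\le\frac{38}A.$$

Since $1-\cos y\le\min\{|y|,2\}$, inequality (12) also gives

$$\mathbb E\min\{|\Lambda f_i-\Lambda f_j|,2\}\ge c_0:=1-e^{-\gamma^4/48}.$$

Set $A=304/c_0$, and draw an independent threshold $\zeta$ uniformly from $[-A,A]$. It lies strictly between $\Lambda f_i$ and $\Lambda f_j$ with probability at least

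$$\frac{c_0-152/A}{2A}=\frac{c_0}{4A}=:p.$$

Take $m=S+\lceil2p^{-1}\log n\rceil$ independent copies of $(\Lambda,\zeta)$. With positive probability they separate every pair, and almost surely no threshold equals any $\Lambda f_i$. The $m$ polynomials $\Lambda(F(\theta)-Q)-\zeta$ then realize $n$ distinct sign patterns. Warren's bound shows that $u=(\log n)/S$ satisfies

$$u\le\log\big(4eD(2+2u/p)\big).$$

As $p$ is an absolute constant, $u=O(\log D)$.

**The learner.** Start with any $Q\in\mathcal Q$ and $t=1$. While $t\ge17\epsilon/\gamma^2$, take a maximal $\gamma t$-separated subset of the members of $\mathcal Q$ within Hellinger distance $t$ of $Q$. By the bound above, it has at most $|\mathcal L|D^{O(S)}$ members. If $D_{\mathsf H}(Q\Vert P)\le t$, one of them is within $\gamma t$ of $P$. Apply part 3 of Lemma 1 with fresh samples, replace $Q$ by the selected member, and halve $t$.

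Allow failure probability $2^{-i}\delta$ in the $i$th stage from the end. That stage has $t=\Theta(2^i\epsilon)$, so the total number of samples is

$$\sum_{i\ge1}O\left(\frac{\log|\mathcal L|+S\log D+\log(1/\delta)+i}{4^i\epsilon^2}\right)=O\left(\frac{\log|\mathcal L|+S\log D+\log(1/\delta)}{\epsilon^2}\right).$$

With probability at least $1-\delta$, every stage succeeds and the final $Q$ is within $17\epsilon/\gamma^2$ of $P$. ∎
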